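# Selecting Representatives from Jointly Partitioned Sets with Arbitrary Dissimilarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustering guarantee for Dissimilarity-based Sparse Subset Selection (DS3) assumes that the source and target sets *jointly partition*: each target is closer to the medoid of its group than to any source of another group. We ask whether this assumption makes the underlying NP-hard selection problem tractable. For one set with symmetric dissimilarities, a known spanning tree argument shows that it does. Without symmetry, no tree keeps all groups connected. We prove that a directed cactus does, provided that each medoid is a nearest source of some target. This proviso is automatic when the two sets coincide and each point is closest to itself. The cactus gives an exact cubic-time algorithm. When every source is nearest to some target, it also gives a polynomial-size linear description of the convex hull of all joint partitions. Without the proviso, exact selection is NP-hard, but a strengthened DS3 program comes within a factor $O(\log^* N)$ of the best joint partition of $N$ targets. The original program has an integrality gap of $\Omega(\log N)$ even when the optimum is a joint partition.

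## 1 Introduction

Choosing a few elements of a source set to represent a target set is a basic step in summarizing data. Given dissimilarities $D=(d_{ij})$ between $M$ sources and $N$ targets, the DS3 algorithm of Elhamifar, Sapiro and Sastry [1] solves

$$\min_Z\ J_p(Z)=\lambda\sum_{c=1}^M\|z_c\|_p+\langle D,Z\rangle\quad\text{s.t.}\quad Z\ge0,\ \ \mathbf 1^\top Z=\mathbf 1^\top, \tag{1}$$

where $z_c$ is row $c$ of $Z$ and $\lambda>0$. A main attraction of the method is that $D$ is arbitrary. The two sets may differ, and neither symmetry nor the triangle inequality is needed.

Theorem 2 of [1] says that if the sets jointly partition and $\lambda$ is small, then no target takes a representative from another group. This allows the groups to be split, even into single points. The theorem does not address the problem that (1) relaxes, and so we ask:

> If an optimal selection is a joint partition, can an optimal selection be found efficiently, for arbitrary $D$?

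### 1.1 Prior Work on Exact Selection

With no assumption, the selection problem is non-metric facility location. It has an $O(\log N)$-approximation [2], and this order is optimal unless P = NP [3]. Exact recovery by the standard linear relaxation has been proved for points drawn from separated Euclidean balls [4], [5].

For a single metric space, the inequality defining a joint partition also arises as a consequence of perturbation resilience [6], [7]. The closest earlier result is due to Angelidakis, Makarychev and Makarychev [8]. They show that clusters obeying the inequality are subtrees of a minimum spanning tree, and they find the best partition of that tree by dynamic programming. Once the inequality is granted, their argument needs no triangle inequality, but it does need one set and symmetry.

The exact results for stable asymmetric instances in [9], [10] concern the $k$-center objective. They assume 2-perturbation resilience and the directed triangle inequality. To our knowledge, no earlier result solves the selection problem for asymmetric or two-set dissimilarities from the joint partition condition.

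### 1.2 Paper Contributions

Call a source *active* if it is a nearest source of some target, and *idle* otherwise. The answer to our question depends on this distinction.

– From the order of the entries within each column of $D$, we build one directed cactus in which every group with an active medoid is connected (Theorem 1).

– If the medoids of an optimal joint partition are active, we find an optimal selection in time $O(MN+M^3)$ (Theorem 2). This extends the method of [8] to asymmetric dissimilarities and to two sets.

– If all sources are active, we give a polynomial-size linear description of the convex hull of all joint partitions. The best joint partition can then be found for every $\lambda$ and $p$ (Theorem 3).

– With idle medoids, exact selection is NP-hard, even for metric dissimilarities (Theorem 4). For every nonnegative $D$, however, we come within a factor $O(\log^*N)$ of the best joint partition (Theorem 5).

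## 2 Selection under a Joint Partition

This section fixes the problem and expresses the joint partition condition by convex constraints.

### 2.1 Problem Statement

Let $X$ be the set of sources and $Y$ the set of targets. An *assignment* is a binary matrix feasible for (1). Its *representatives* index its nonzero rows, and its *clusters* are the supports of those rows. For an assignment, $J_\infty$ is $\lambda$ times the number of representatives plus the encoding cost $\langle D,Z\rangle$. The *selection problem* is to minimize $J_\infty$ over assignments.

**Definition 1.** A *joint partition* consists of partitions $X=A_1\cup\dots\cup A_L$ and $Y=B_1\cup\dots\cup B_L$ into nonempty sets, together with *medoids* $c_k\in A_k$, such that

$$d_{c_kj}<d_{ij}\qquad\text{for all } j\in B_k,\ i\notin A_k. \tag{2}$$

The pairs $(A_k,B_k)$ are its *groups*. Its *matrix* assigns each $B_k$ to $c_k$.

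In [1], the medoid must also minimize $\max_{j\in B_k}d_{ij}$ over $i\in A_k$. Our algorithms do not need this minimax requirement, and our negative results respect it.

### 2.2 Active and Idle Sources

Let $V$ be the set of active sources, with ties allowed. For each target $j$, fix a nearest source $\nu(j)\in V$. For each $i\in V$, fix a target $\tau(i)$ to which $i$ is nearest.

**Remark 1.** If $X\subseteq Y$ and $d_{jj}\le d_{ij}$ for $i,j\in X$, then all sources are active. This covers identical sets under Assumption 1 of [1], and source sets subsampled from such data. Idle sources can occur when the sources are models and the targets are data points.

### 2.3 A Strengthened Convex Program

In a joint partition, the targets that like a given source at least as much as their own medoid all share one medoid. Counting medoids with the $\ell_{1,\infty}$ norm, as (1) does, gives the constraints

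$$\sum_{c\in X}\ \max\{z_{cj}:\ d_{ij}\le d_{cj}\}\ \le\ 1\qquad\text{for each } i\in X. \tag{3}$$

Here the maximum is over $j$, and an empty maximum is zero.

Let $\mathcal P$ be the set of feasible points of (1) that satisfy (3). Its binary points are exactly the matrices of joint partitions (Lemma 1). Minimizing $J_\infty$ over $\mathcal P$ is a linear program of polynomial size.

## 3 Implementation

We now describe the cactus and two ways of optimizing over it.

### 3.1 Building the Cactus

A single vertex is a *directed cactus*. Given $r\ge2$ disjoint directed cacti, choosing a vertex in each and adding a directed cycle through the chosen vertices gives another. Cycles of length two are allowed.

By induction, a directed cactus is strongly connected, and its cycles are glued at single vertices in a tree-like pattern. Deleting the arcs of a cycle $(v_1,\dots,v_r)$ leaves $r$ components $V_1,\dots,V_r$ with $v_t\in V_t$. We call them the *branches* of the cycle.

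**Algorithm 1.** Begin with the singleton blocks of $V$ and no arcs. While there is more than one block:

1. For each new block $S$, pick any $s\in S$. Let the *exit* $h(S)$ minimize $d_{i\tau(s)}$ over $i\in V\setminus S$.
2. Follow exits to find distinct blocks $S_1,\dots,S_r$ with $v_{t+1}:=h(S_t)\in S_{t+1}$, indices modulo $r$.
3. Add the cycle $v_1\to\dots\to v_r\to v_1$ and merge these blocks.

The output is a directed cactus $K$ on $V$.

The contraction of cycles is borrowed from the Chu–Liu–Edmonds algorithm for optimum branchings [11]. The difference is in Step 3. We do not record the arcs $s\to h(S)$. We join the points at which consecutive blocks are *entered*, and this is what produces a cactus.

### 3.2 Dynamic Programming

Put $g_{iv}=\sum_{j:\nu(j)=v}d_{ij}$. We partition $V$ into sets that are connected in $K$, ignoring directions. A part $A$ represented by $i\in X$ costs $\lambda+\sum_{v\in A}g_{iv}$.

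Root $K$ at a vertex $\rho$, and say that a cycle *hangs from* its vertex nearest to $\rho$. Let $F_v(i)$ be the least cost of partitioning $v$ and everything below it, when the part containing $v$ is represented by $i$ and its charge $\lambda$ is omitted. For a cycle $(v,v_1,\dots,v_k)$ hanging from $v$, and $0\le a\le b\le k$, set

$$E_{ab}(i)=\sum_{a<t\le b}F_{v_t}(i),\qquad G_{aa}=0,\qquad G_{ab}=\min_{a\le e<b}\Big\{G_{ae}+\lambda+\min_iE_{eb}(i)\Big\}.$$

Summing over the cycles that hang from $v$, we compute

$$F_v(i)=g_{iv}+\sum_{\text{cycles}}\ \min_{0\le a\le b\le k}\big\{E_{0a}(i)+G_{ab}+E_{bk}(i)\big\}. \tag{4}$$

We recover a partition of cost $\lambda+\min_iF_\rho(i)$. Each target $j$ is assigned to the representative of the part containing $\nu(j)$.

### 3.3 Cycle Constraints

Suppose that all sources are active. For each cycle $(v_1,\dots,v_r)$ of $K$, with branches $V_1,\dots,V_r$ and indices modulo $r$, define

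$$f_{ab}=\sum_{c\in V_b}\big(z_{c\,\tau(v_{a+1})}-z_{c\,\tau(v_a)}\big),\qquad a\ne b.$$

We require

$$f=f^1+\dots+f^{r-1}, \tag{5}$$

where $f^s$ is a nonnegative circulation on the arcs $a\to b$ with $s\le a<b\le r$ and the arcs $a\to s$ with $s<a\le r$.

Let $\mathcal Q$ be the set of $Z\in\mathcal P$ for which (5) is solvable on every cycle. This description uses $O(M^2N+M^3)$ variables and linear constraints.

## 4 Theoretical Analysis

We treat active medoids first, then idle medoids, and finally identical sets. All proofs are in the Appendix.

### 4.1 Clustering Guarantees

A dataset can have exponentially many joint partitions, whose groups need not be nested. One cactus serves them all.

**Theorem 1.** *Algorithm 1 runs in time $O(MN+M^2)$. Let $(A,B)$ be a group of any joint partition, with an active medoid $c$. Then $B=\nu^{-1}(A\cap V)$, and every vertex of $A\cap V$ has a directed path to $c$ in $K$ that stays in $A$.*

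Call an assignment *admissible* if its clusters are the sets $B_k$ of a joint partition with active medoids. Its representatives need not be those medoids.

**Theorem 2.** *For every $D$, the method of Section 3.2 finds, in $O(MN+M^3)$ operations, an assignment whose cost $J_\infty$ is at most that of every admissible assignment.*

*Given $L$, a variant finds, in $O(MN+M^3L^2)$ operations, an assignment with at most $L$ representatives whose encoding cost is at most that of every admissible assignment with at most $L$ representatives.*

Thus the selection problem and the $L$-medoids problem are solved exactly whenever one of their optimal solutions is admissible. No margin in (2) is required.

### 4.2 Integrality

For $z\ge0$, let

$$\|z\|_{[p]}=\int_0^\infty\|\mathbf 1_{z\ge\theta}\|_p\,d\theta .$$

This is the Lovász extension [12] of the $\ell_p$ norm on binary vectors. For $p=\infty$ it is $\|z\|_\infty$. For finite $p$ it is $\sum_t\big(t^{1/p}-(t-1)^{1/p}\big)z_{(t)}$, where $z_{(1)}\ge z_{(2)}\ge\cdots$. It is convex and piecewise linear.

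**Theorem 3.** *Suppose that all sources are active. Then $\mathcal Q$ is the convex hull of the matrices of joint partitions. From any $Z\in\mathcal Q$ one can sample in polynomial time the matrix $\hat Z$ of a joint partition such that*

$$\mathbb E\hat Z=Z,\qquad \mathbb E\|\hat z_c\|_p=\|z_c\|_{[p]}\quad\text{for all } c \text{ and all } p\in[1,\infty].$$

*If $Z$ minimizes $\lambda\sum_c\|z_c\|_{[p]}+\langle D,Z\rangle$ over $\mathcal Q$, then $\hat Z$ minimizes $J_p$ over joint partitions with probability one.*

### 4.3 Dealing with Idle Medoids

The activity assumption in Theorem 2 cannot be removed.

**Theorem 4.** *Unless P = NP, no polynomial-time algorithm solves the selection problem on all instances in which some optimal assignment is the matrix of a joint partition. This holds even with minimax medoids, and even if the $d_{ij}$ are distances in a metric on the disjoint union of $X$ and $Y$.*

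The constraints (3) still remove almost all of the logarithmic loss. Below, $\log^*N$ is the number of times that $\log_2$ must be applied to $N\ge2$ to reach a value of at most one.

**Theorem 5.** *For every $D$, any $Z\in\mathcal P$ can be rounded in expected polynomial time to an assignment $\hat Z$ with*

$$\mathbb E\hat Z\le2Z\ \text{ entrywise},\qquad \mathbb E\,\#\{\text{representatives of }\hat Z\}\le C\log^*\!N\,\sum_c\|z_c\|_\infty,$$

*where $C$ is an absolute constant. Hence, for $D\ge0$, rounding a minimizer of $J_\infty$ over $\mathcal P$ gives expected cost at most $O(\log^*N)$ times that of the matrix of any joint partition.*

**Remark 2.** The last conclusion extends to joint partitions whose groups are represented by sources other than their medoids. Replace each source $c$ by copies $(c,r)$, $r\in X$. Use $d_{cj}$ for the copy in (3), and $d_{rj}$ in the objective.

### 4.4 Identical Source and Target Sets

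**Corollary 1.** *Let $X=Y$ and $d_{jj}\le d_{ij}$ for all $i,j$. Then Theorems 1–3 apply to all joint partitions, and (3) reads*

$$z_{cj}\le z_{ci}\qquad\text{whenever } d_{ij}\le d_{cj}. \tag{6}$$

*If $D$ is also symmetric, then $\mathcal P=\mathcal Q$. Adding (6) to DS3 with $p=\infty$ then gives a linear program whose vertices are exactly the matrices of joint partitions.*

In the symmetric case, the cactus can be taken to be the minimum spanning tree of [8], with each edge doubled. Given the formulation (6), this case is closely related to the classical integrality of packing a tree by subtrees [13].

## 5 Examples

Two examples show that neither the original relaxation nor a spanning tree suffices.

**Example 1 (the gap of DS3).** We adapt the standard gap instance for set cover. Let $X=Y=\mathbb F_2^k\setminus\{0\}$, and join distinct $i,j$ if $\langle i,j\rangle=1$. Take a minimum dominating set $U$, and give each $j\notin U$ a neighbor $c(j)\in U$. Let $\lambda=N$, and define a symmetric $D$ with value

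- $0$ on the diagonal,
- $1$ on the pairs $\{j,c(j)\}$,
- $2$ on the other edges,
- $2N^2$ elsewhere.

An assignment that avoids the large entries uses a dominating set $U'$ and costs at least $N|U'|+N-|U'|$. So the stars centered in $U$ are optimal, and they form a joint partition.

Every nonzero vector orthogonal to $U$ lies in $U$. Hence $2^{k-|U|}\le|U|+1\le2^{|U|}$, and the optimum is at least $Nk/2$. The matrix with $z_{ij}=2^{1-k}$ when $\langle i,j\rangle=1$, and zero elsewhere, is feasible for (1) and has $J_\infty\le4N$. The integrality gap is therefore at least $\frac18\log_2N$. By Corollary 1, adding (6) closes it.

**Example 2 (cycles are needed).** Split $3n$ points into cyclically ordered triples, and let $j^+$ follow $j$. Put $d_{jj}=0$ and $d_{j^+j}=1$, let all other entries be $2$, and take $\lambda=3/2$. A triple containing $0,1,2,3$ representatives costs at best $6,\ 4.5,\ 4,\ 4.5$, respectively. There are $3^n$ optimal assignments. Each splits every triple into a pair and a singleton, and each is a joint partition.

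A tree has at most two edges inside a triple, so it keeps the groups connected for at most $2^n$ of these partitions. Covering them all takes at least $(3/2)^n$ trees.

The point $z_{jj}=z_{j^+j}=1/2$ lies in $\mathcal P$ and costs $3.75$ per triple. So (5) cannot be omitted from Theorem 3.

## 6 Conclusion

The joint partition condition of [1] makes exact selection tractable without symmetry or the triangle inequality, as long as the medoids are active. Idle medoids make exact selection NP-hard, but the best joint partition can still be approached within a factor $O(\log^*N)$.

Two questions about idle medoids remain open. We do not know whether $\log^*N$ can be replaced by a constant. Also, our hard instances have many optimal solutions, and we do not know whether a unique optimum would make them easier.

## Appendix: Proofs of Theoretical Results

The proofs rest on four lemmas.

**Lemma 1.** *(a) The binary points of $\mathcal P$ are the matrices of joint partitions.*

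*(b) For $Z$ feasible in (1) and $i$ active, constraint $i$ of (3) is equivalent to*

$$z_{cj}\le z_{c\tau(i)}\qquad\text{whenever } d_{ij}\le d_{cj}. \tag{7}$$

*(c) Every $Z\in\mathcal P$ satisfies $z_{cj}=z_{c\,\tau(\nu(j))}$.*

*Proof.* (a) For a representative $c$ of an assignment, let $A_c$ be the set of $i$ with $d_{ij}\le d_{cj}$ for some $j$ assigned to $c$. It contains $c$. Constraint (3) says that these sets are disjoint. This holds in a joint partition by (2). Conversely, if they are disjoint, any extension of them to a partition of $X$ satisfies (2).

(b) For each $c$, the maximum in (3) includes $j=\tau(i)$. Since $\sum_cz_{c\tau(i)}=1$, the constraint holds exactly when every maximum is attained there.

(c) Taking $i=\nu(j)$ in (7) gives $z_{cj}\le z_{c\,\tau(\nu(j))}$ for all $c$. Both columns sum to one. ∎

Call a pair $(A,c)$ with $c\in A\subseteq V$ *closed* if

$$s\in A,\quad i\in V,\quad d_{i\tau(s)}\le d_{c\tau(s)}\quad\Longrightarrow\quad i\in A.$$

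**Lemma 2.** *If $(A,c)$ is closed, then every vertex of $A$ has a directed path to $c$ in $K$ that stays in $A$.*

*Proof.* We show that every block $S$ formed by Algorithm 1 has two properties.

(i) If $c\notin S$, then $S\subseteq A$ or $S\cap A=\emptyset$.

(ii) If $c\in S$, then every vertex of $A\cap S$ has a directed path to $c$ inside $A\cap S$.

Both hold for singletons. Let $S$ be formed from $S_1,\dots,S_r$. Suppose that $S_t$ meets $A$ and does not contain $c$. Then $S_t\subseteq A$ by (i), so the element $s$ chosen for $S_t$ in Step 1 lies in $A$. Since $c$ was a candidate for the exit, $d_{h(S_t)\tau(s)}\le d_{c\tau(s)}$, and closedness gives $h(S_t)\in A$. Thus

$$S_t\cap A\ne\emptyset,\ \ c\notin S_t\quad\Longrightarrow\quad S_t\subseteq A,\ \ v_{t+1}\in A. \tag{8}$$

If $c\notin S$ and $S$ meets $A$, applying (8) around the cycle gives $S\subseteq A$. This proves (i).

Now let $c\in S_b$ and $v\in A\cap S_t$. If $t=b$, use (ii) for $S_b$. Otherwise, repeated use of (8) shows that $S_t$ and the vertices $v_t,v_{t+1},\dots,v_b$ lie in $A$. Go from $v$ to $v_t$ within the strongly connected block $S_t$. Follow the new cycle to $v_b$, and reach $c$ by (ii) for $S_b$.

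Property (ii) for the final block $V$ is the lemma. ∎

The next lemma is the usual gluing of consistent marginals along a tree.

**Lemma 3.** *Let $\mathcal F$ be a finite indexed family of nonempty connected sets of $K$, with positive weights $w_A$ such that $\sum_{A\ni v}w_A=1$ for each $v$. Suppose that every cycle $\Gamma$ has a random partition in which each nonempty $T\subseteq\Gamma$ occurs with probability $\sum_{A:\,A\cap\Gamma=T}w_A$. Then there is a random partition of $V$ into members of $\mathcal F$ in which each $A$ occurs with probability $w_A$.*

*Proof.* The case $|V|=1$ is immediate. Otherwise, consider a cycle $\Gamma$ and draw its partition. For each part $T$, choose a member $A$ with $A\cap\Gamma=T$, with probability proportional to $w_A$, and label the vertices of $T$ by $A$. A vertex $v\in A\cap\Gamma$ receives the label $A$ with probability $w_A$. When it does, so does all of $A\cap\Gamma$.

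In particular, the law of the label of a vertex is the same for all cycles through it. Order the cycles so that each one after the first meets the union of the earlier ones in exactly one vertex. Label each cycle conditionally on the label of that vertex. Every cycle then has the law just described.

Since $A$ is connected and every arc lies on a cycle, the set of vertices labelled $A$ is either empty or all of $A$. The latter happens with probability $w_A$. ∎

For the last lemma, fix $Z\in\mathcal P$ and write $W=\sum_c\|z_c\|_\infty$. Give $X\times(0,1]$ the product $|\cdot|$ of counting and Lebesgue measure, and put

$$R_j=\{(c,\theta):\theta\le z_{cj}\},\qquad \delta(j,j')=|R_j\setminus R_{j'}|=\tfrac12\sum_c|z_{cj}-z_{cj'}|.$$

Then $|R_j|=1$, $\big|\bigcup_jR_j\big|=W$, and $\delta$ is a pseudometric on $Y$.

**Lemma 4.** *For $0<\varepsilon\le1$, a set of targets with pairwise $\delta$-distances greater than $\varepsilon$ has at most $2W/\varepsilon$ elements.*

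*Proof.* Let $R_j^0\subseteq R_j$ have measure $\varepsilon/2$, taken in order of increasing $d_{cj}$. Suppose that $(i,\theta)\in R^0_j\cap R^0_{j'}$. Every $(c,\theta')\in R_j\setminus R_j^0$ has $d_{ij}\le d_{cj}$, and the same holds for $j'$. By constraint $i$ of (3), the union of $R_j\setminus R_j^0$ and $R_{j'}\setminus R_{j'}^0$ has measure at most one. Hence

$$|R_j\cap R_{j'}|\ge2(1-\varepsilon/2)-1=1-\varepsilon,$$

so $\delta(j,j')\le\varepsilon$. The sets $R_j^0$ of the given targets are therefore disjoint, and they lie in a set of measure $W$. ∎

**Proof of Theorem 1.** By (2), every nearest source of a target in $B_k$ lies in $A_k$. Thus $B=\nu^{-1}(A\cap V)$, and $\tau(s)\in B$ for every $s\in A\cap V$. By (2) again, $(A\cap V,c)$ is closed, so Lemma 2 applies.

Finding $V$, $\nu$ and $\tau$ takes time $O(MN)$. Fewer than $2M$ blocks are formed, and each exit and each merge takes time $O(M)$. ∎

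**Proof of Theorem 2.** The only arcs between different branches of a cycle are the arcs of that cycle. Hence a connected set meets the cycle in a cyclic interval, possibly empty or full. If it meets both a branch $V_t$ and its complement, it contains $v_t$.

Consider a partition into connected sets and a cycle $(v,v_1,\dots,v_k)$ hanging from $v$. The part containing $v$ takes $v_1,\dots,v_a$ and $v_{b+1},\dots,v_k$ for some $a\le b$. The other vertices of the cycle split into intervals belonging to distinct parts. Once representatives for these parts are fixed, the choices below different $v_t$, and on different cycles hanging from $v$, are independent. Conversely, all such choices give a partition into connected sets. This proves (4), so the method finds a cheapest such partition.

By Theorem 1, every admissible assignment comes from a partition into connected sets of the same cost. The output costs no more than its own partition, since using a representative twice only lowers $J_\infty$. This proves the first guarantee.

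The numbers $g_{iv}$ take time $O(MN+M^2)$. A cycle takes time $O(Mk^2)$, and the values of $k$ sum to $|V|-1$.

For the variant, set $\lambda=0$ and index each table also by the number of completed parts, up to $L-1$. Sums become $(\min,+)$ convolutions, which multiplies the table work by $O(L^2)$. ∎

**Proof of Theorem 3.** *Level sets.* Let $Z\in\mathcal P$. By (7) with $i=c$, the largest entry of row $c$ is $z_{c\tau(c)}$. For $0<\theta\le z_{c\tau(c)}$, put

$$A=\{i:z_{c\tau(i)}\ge\theta\},\qquad B=\{j:z_{cj}\ge\theta\}.$$

Then $c\in A$ and $\tau(c)\in B$, and $B=\nu^{-1}(A)$ by Lemma 1(c). By (7),

$$j\in B,\ \ d_{ij}\le d_{cj}\quad\Longrightarrow\quad i\in A. \tag{9}$$

So $(A,c)$ is closed, and $A$ is connected by Lemma 2. Give the pair $(A,c)$ a weight equal to the length of the set of $\theta$ that produce it. There are at most $M^2$ pairs. Those containing a given $i$ have total weight $\sum_cz_{c\tau(i)}=1$.

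*Traces on a cycle.* Fix a cycle $\Gamma=(v_1,\dots,v_r)$, and let $c\in V_b$. A directed path from $v_t$ to $c$ must pass through $v_t,v_{t+1},\dots,v_b$. By Lemma 2, the trace $A\cap\Gamma$ is therefore empty, all of $\Gamma$, or an interval $I_{ab}=\{v_{a+1},\dots,v_b\}$ with $a\ne b$.

For $a\ne b$, the difference $\mathbf 1_A(v_{a+1})-\mathbf 1_A(v_a)$ is one if the trace is $I_{ab}$, and zero otherwise. Hence $f_{ab}$ is the total weight of the pairs with trace $I_{ab}$. Let $f_0$ be the total weight of those with trace $\Gamma$.

The simple cycles available to $f^s$ are $a_1\to\dots\to a_k\to a_1$, with $s=a_1<\dots<a_k$ and $k\ge2$. As $s$ varies, they correspond exactly to the partitions of $\Gamma$ into at least two intervals.

*Joint partitions lie in $\mathcal Q$.* If $Z$ is the matrix of a joint partition, the pairs are the $(A_k,c_k)$, each of weight one. Their nonempty traces partition $\Gamma$. So $f$ is zero or the indicator of one of the cycles above, and (5) holds.

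*Decomposition.* Let $Z\in\mathcal Q$. Decomposing each $f^s$ into simple cycles writes $f$ as a nonnegative combination of interval partitions $\pi$, with coefficients $\alpha_\pi$. Counting the weight of the pairs that contain $v_1$ gives $f_0+\sum_\pi\alpha_\pi=1$. Choose $\pi$ with probability $\alpha_\pi$, and the one-part partition with probability $f_0$. This meets the hypothesis of Lemma 3.

We obtain a random partition of $X$ into level sets $A$. The corresponding sets $B=\nu^{-1}(A)$ partition $Y$, and (9) makes the result a joint partition. At most one pair with medoid $c$ occurs, since all of them contain $c$. Thus row $c$ of $\hat Z$ has the law of $\mathbf 1_{z_c\ge\theta}$, with $\theta$ uniform on $(0,1]$. Both expectation formulas follow, and every step takes polynomial time. As $\mathcal Q$ is convex, it is the stated convex hull.

Finally, the convex objective agrees with $J_p$ on binary matrices. If $Z$ minimizes it, then $\mathbb EJ_p(\hat Z)$ is at most the cost of every joint partition. So $\hat Z$ is optimal almost surely. ∎

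**Proof of Theorem 4.** *From digraphs to selection.* Let $H$ be a digraph on $n$ vertices, with no loops or isolated vertices, and set $\lambda=5n$. There is a target for each arc and a target $e_a$ for each vertex $a$. The sources are the vertices of $H$, together with a private source $x_e$ for each target $e$. Define

$$d_{x_ee}=0,\qquad d_{ae_a}=3\deg^+(a)+2\deg^-(a)-1,$$

$$d_{ae}=\lambda-3,\quad d_{be}=\lambda-2\qquad\text{for each arc } e=(a,b).$$

Note that $0<d_{ae_a}<\lambda$. All other entries are $2\lambda$.

Suppose that $U$ is the set of vertices of $H$ used as representatives. At best, each target pays the smaller of $\lambda$, for its private source, and its least dissimilarity to $U$. An arc $(a,b)$ then saves $3y_a+2y_b-2y_ay_b$ relative to $\lambda$, where $y=\mathbf 1_U$. Summing, the least cost for this $U$ is

$$\lambda N-|U|+2\,\#\{\text{arcs inside }U\}.$$

So the optimal sets $U$ are exactly the maximum independent sets of $H$.

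Call an independent set $U$ *thin* if each vertex outside $U$ has at most one out-neighbor in $U$. The best assignment for a thin set is the matrix of the following joint partition.

- For $a\in U$, the targets of its group are $e_a$ and the arcs incident to $a$. The sources are $a$, the private sources of these targets, and the in-neighbors of $a$.
- Each remaining target forms a group with its private source as medoid.
- Any remaining sources are placed arbitrarily.

Independence and thinness make the groups disjoint, and (2) follows from the displayed entries. The medoids are minimax: a private medoid has radius zero, and in the group of $a$ every other source has dissimilarity $2\lambda$ to some target. Adding $2\lambda$ to all entries changes none of this and puts them in $[2\lambda,4\lambda]$. They then extend to a metric, with all other distances equal to $2\lambda$.

*The digraph.* Take a graph $G$ with vertices $1,\dots,m$, where $m\ge2$, and an integer $1\le T\le m$. For each $t\le T$, create a *slot* with vertices $(t,1),\dots,(t,m)$ and arcs $(t,v)\to(t,v')$ for $v<v'$.

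A *conflict* is a triple $u_1,u_2,u_3$ from three different slots whose second coordinates are pairwise equal or adjacent in $G$. For each conflict, add a new triangle $g_1\to g_2\to g_3\to g_1$ and the arcs $g_s\to u_s$. This defines $H$. The slots and triangles partition its vertices into cliques, say $q$ of them.

Suppose that $G$ has an independent set $\{v_1,\dots,v_T\}$ of size $T$. Choose the vertices $(t,v_t)$. Each conflict contains at most one of them. If it contains the chosen vertex $u_s$, also choose $g_{s-1}$, with indices modulo 3. If it contains none, choose any vertex of its triangle.

The chosen set is independent and has size $q$, so it is maximum. It is also thin. A slot vertex has out-neighbors only in its own slot. A triangle vertex $g_s$ has out-neighbors $u_s$ and $g_{s+1}$, which are never both chosen. The instance therefore satisfies the promise of the theorem.

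Conversely, any independent set of size $q$ picks one vertex $(t,v_t)$ from each slot, and never picks a whole conflict. Join $t$ and $t'$ when $v_t$ and $v_{t'}$ are equal or adjacent. This graph on $T$ vertices is triangle-free. If its maximum degree is $\Delta$, then a neighborhood or the greedy algorithm gives an independent set of size at least

$$\max\{\Delta,\ T/(\Delta+1)\}\ge\sqrt{T/2}.$$

This yields an independent set of $G$ of the same size.

Now run a supposed algorithm for every $T$, with a polynomial time limit, and keep the outputs that give independent sets of size $q$. We approximate the maximum independent set of $G$ within a factor $\sqrt{2m}$. By [14], approximation within $m^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$. ∎

**Proof of Theorem 5.** We combine the correlated sampling of Kleinberg and Tardos [15] with a chaining argument based on Lemma 4.

*The rounding.* For $\ell\ge1$, let $Y_\ell$ be a maximal set of targets with pairwise distances greater than $2^{-\ell-1}$. By Lemma 4,

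$$|Y_\ell|\le\min\{N,\ 2^{\ell+2}W\}.$$

Form a forest whose nodes at level $\ell$ are the elements of $Y_\ell$. For $\ell\ge2$, give each $j\in Y_\ell$ a parent $j'\in Y_{\ell-1}$ with $\delta(j,j')\le2^{-\ell}$. Call $R_{j'}\setminus R_j$ the *hole* of this node. It has measure at most $2^{-\ell}$.

Once $2^{-\ell}$ is below the least positive distance, each level has one node for each distinct column of $Z$, and all holes are empty. So only polynomially many levels need to be built. Each target $j$ determines a path from a root $a\in Y_1$ through the deep nodes that carry its column.

Let $R'_j$ be $R_a$ minus the holes on this path. Then $R'_j\subseteq R_j$ and $|R'_j|\ge1-\sum_{\ell\ge2}2^{-\ell}=1/2$.

For each root $a$, draw independent uniform points of $R_a$. Assign each target $j$ below $a$ to the source coordinate of the first point that falls in $R'_j$. That point is uniform in $R'_j$, so $\mathbb E\hat z_{cj}\le2z_{cj}$.

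*The number of draws.* Fix a root $a$. Let $n_\ell$ be the number of its descendants at level $\ell$, and put

$$\kappa_a=1+\sum_{\ell\ge2}\frac{n_\ell}{2^\ell\,\ell^2}.$$

Summing over the roots gives $\sum_a\kappa_a\le8W+4W\sum_{\ell\ge2}\ell^{-2}\le12W$.

Let $s=\lceil C_0(\kappa_a+\log^*N)\rceil$, where $C_0\ge32$ is a large absolute constant. We claim that $s$ draws serve all targets below $a$ with probability at least $1/2$. Define

$$\ell_0=\lceil10\log_2s\rceil,\qquad \ell_{k+1}=\lfloor2^{\ell_k/6}\rfloor,\qquad m=2\log^*N.$$

Since $\ell_0\ge50$, we have $\ell_{k+1}\ge6\ell_k$, and hence $\ell_{k+2}\ge2^{\ell_k}$. Therefore $\ell_m\ge N$. Consider three events.

(a) *For some node at level $\ell_0$, fewer than $s/4$ draws avoid all holes on the path from the root to that node.* Each draw avoids them with probability at least $1/2$. By Hoeffding's inequality, the event has probability at most

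$$n_{\ell_0}e^{-s/8}\le\kappa_a\ell_0^2\,2^{\ell_0}e^{-s/8}\le2s^{11}\ell_0^2\,e^{-s/8}.$$

(b) *For some $k<m$, two draws fall in holes of one path, both at levels in $(\ell_k,\ell_{k+1}]$.* Fix $k$, an ordered pair of draws, and the deeper of the two nodes, which may coincide. Let its level be $\ell$. One draw lies in its hole with probability at most $2^{-\ell}$. Independently, the other lies in a hole of that node or of an ancestor of level greater than $\ell_k$ with probability at most $2^{-\ell_k}$. The event therefore has probability at most

$$\sum_{k}s^22^{-\ell_k}\sum_{2\le\ell\le\ell_{k+1}}n_\ell2^{-\ell}\ \le\ \sum_ks^22^{-\ell_k}\kappa_a\ell_{k+1}^2\ \le\ s^3\sum_k2^{-2\ell_k/3}\ \le\ 3s^{-3}.$$

(c) *Some draw falls in a hole of level greater than $\ell_m$.* This has probability at most

$$sN2^{-\ell_m}\le s\,\ell_m2^{-\ell_m}\le s\,\ell_02^{-\ell_0}\le\ell_0s^{-9}.$$

The three final bounds depend only on $s$ and tend to zero. For large $C_0$, their sum is at most $1/2$. If none of the events occurs, each path keeps at least $s/4$ draws through level $\ell_0$. It loses at most one draw in each of the next $m$ ranges of levels, and none afterwards. Since $s/4>m$, every $R'_j$ contains a draw. This proves the claim.

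Applying the claim to successive independent batches, the expected number of draws for root $a$ is at most $2s$. Summing over the at most $8W$ roots gives $O(W\log^*N)$, which bounds the expected number of representatives.

The last assertion of the theorem follows because $\mathcal P$ contains the matrix of every joint partition. ∎

**Proof of Corollary 1.** Take $\tau$ and $\nu$ to be the identity. All sources are active, and (6) is Lemma 1(b). On $\mathcal P$ we have $\|z_c\|_\infty=z_{cc}$, so $J_\infty$ is linear.

Let $D$ be symmetric. Order the unordered pairs of distinct points strictly by dissimilarity, breaking ties in a fixed way. In Step 1 of Algorithm 1, let $\{s,h(S)\}$ be the first pair with exactly one end in $S$. By symmetry this is a permitted choice.

The pair chosen for $S_t$ also leaves $S_{t+1}$, so the pair chosen for $S_{t+1}$ is no later in the order. Around a cycle, all these pairs must then coincide, which forces $r=2$.

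For a cycle of length two and any $Z\in\mathcal P$, the trace computation in the proof of Theorem 3 gives $f_{12}=f_{21}=1-f_0\ge0$. So (5) always holds, and $\mathcal P=\mathcal Q$. ∎
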